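# Stochastic Online Convex Optimization without a variance; Application to heavy-tailed time series forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic exp-concavity yields a stochastic regret of order $\alpha^{-1}d\log T$, but it forces the gradients to have a finite variance. We weaken it to a condition on directional moments of order $p\in(1,2]$. We prove that the minimax expected regret is then $\alpha^{-1}T^{2/p-1}(d\log(eT/d))^{2-2/p}$, up to universal constants. A single gradient algorithm attains this rate for every $p$, given only a loose upper bound on $\alpha$. No tuning of the Online Newton Step attains it when $p<2$. The constant $\alpha$ may be random and need not be bounded away from zero. We also prove deviation bounds and apply the results to AR and ARCH forecasting.

**Keywords:** Stochastic online learning, infinite variance, minimax regret, time series prediction

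## 1 Introduction

In Stochastic Online Convex Optimization (SOCO), random losses $\ell_t$ on a convex body $\mathcal K\subset\mathbb R^d$ are adapted to a filtration $(\mathcal F_t)$. An algorithm chooses an $\mathcal F_{t-1}$-measurable $x_t\in\mathcal K$ and then observes $\nabla\ell_t(x_t)$. Writing $L_t=\mathbb E_{t-1}[\ell_t]$ for the conditional risk, its stochastic regret against a fixed $x\in\mathcal K$ is
$$R_T(x)=\sum_{t=1}^T\big(L_t(x_t)-L_t(x)\big).$$

Theorem 6 of Wintenberger (2022) treats $\alpha$-stochastically exp-concave losses whose directional derivatives are sub-gaussian at a scale $B$. It shows that the Online Newton Step (ONS), tuned with $\alpha$, satisfies
$$R_T(x)=O\Big(\frac d\alpha\log T+\Big(\alpha B^2+\frac1\alpha\Big)\log\delta^{-1}\Big)\tag{1}$$
with probability $1-3\delta$.

Even without the sub-gaussian assumption, the curvature condition excludes standard time series models. It involves the conditional second moment of the gradient, which is infinite for the ARCH quasi-likelihood when the innovations have no fourth moment. It also requires one deterministic $\alpha$ for all rounds, which fails for least squares when the volatility is unbounded. We remove both restrictions.

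**Related works.** ONS and continuous exponential weights for exp-concave losses are due to Hazan et al. (2007). Liautaud et al. (2026) use stochastic exp-concavity with sub-exponential noise. With light tails, adaptation to $\alpha$ is known. See MetaGrad (van Erven and Koolen, 2016), Corollary 11 of Wintenberger (2022), and the single-learner method of arXiv:2612.49342. The second-order bounds of MetaGrad, including the Lipschitz-adaptive one of Mhammedi et al. (2019), contain a term proportional to $\max_{t\le T}\|\nabla\ell_t(x_t)\|$. With $p$ moments this term can be of order $T^{1/p}$, which is the slow rate.

For gradients of infinite variance, Zhang and Cutkosky (2022) and Liu (2025) obtain regret $\tilde O(T^{1/p})$ for convex losses. Zhang et al. (2020) obtain the error $T^{2/p-2}$ for one fixed strongly convex objective, under a moment bound on the norm of the gradient. Under directional moment bounds, Cherapanamjeri et al. (2022) show that the optimal squared error of iid mean estimation is $(d/T)^{2-2/p}$ at constant confidence. Our rate is the counterpart of theirs for non-stationary risks that need not be strongly convex.

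**Our contributions.** We introduce the Online Huber Centroid (OHC) algorithm and prove the following.

- On every sequence of gradients, its linearized regret is controlled by the $\ell^p$ norm of the instantaneous regrets, for all $p\in[1,2]$ at once. Apart from this norm, the size of the gradients enters only through a logarithm (Theorem 3).
- Under a $p$-th moment version of stochastic exp-concavity with random constants $\alpha_t$, it satisfies a fast rate bound without any further tail assumption (Theorem 4).
- For constant $\alpha$ this bound is minimax in $T$, $d$ and $\alpha$, logarithm included (Theorem 5). ONS is polynomially worse for every tuning when $p<2$ (Proposition 6).
- Under the assumptions of (1), OHC replaces $\alpha B^2$ by $B$ (Theorem 7). A clipped version has a deviation bound under the moment condition alone (Theorem 8).

## 2 Preliminaries and assumptions

Conditional expectations are taken under regular conditional distributions, and $\|X\|_{p,t}=(\mathbb E_{t-1}|X|^p)^{1/p}$. The letters $c,C,C_1,C_2$ denote positive universal constants. We always assume:

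**(H1)** The convex body $\mathcal K$ has diameter $D<\infty$. The losses are continuously differentiable with integrable gradients, and $\nabla L_t=\mathbb E_{t-1}[\nabla\ell_t]$.

Our curvature condition is indexed by $p\in(1,2]$.

**(H2$_p$)** There are $\mathcal F_{t-1}$-measurable variables $\alpha_t>0$ such that, a.s., for all $x,y\in\mathcal K$,
$$L_t(y)\le L_t(x)+\nabla L_t(y)^T(y-x)-\frac{\alpha_t}2\big\|\nabla\ell_t(y)^T(y-x)\big\|_{p,t}^2 .$$

Condition (H2) of Wintenberger (2022) is the case $p=2$, $\alpha_t=\alpha$. The condition becomes weaker as $p$ decreases. Throughout we set
$$r=\frac p{2-p}\in(1,\infty],\qquad\text{so that}\qquad \frac1r=\frac2p-1 .$$

No separate bound on the gradients is needed, for the following reason.

**Proposition 1.** *Under (H2$_p$), $\|\nabla\ell_t(y)^T(y-x)\|_{p,t}\le 5/(2\alpha_t)$ for all $x,y\in\mathcal K$.*

**Proof.** Call this norm $v$, and let $v'$ be the norm with $x$ and $y$ exchanged. Both are finite by (H2$_p$). Adding the two inequalities gives
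$$\tfrac{\alpha_t}2(v^2+v'^2)\le(\nabla L_t(y)-\nabla L_t(x))^T(y-x)\le v+v'.$$
Hence $(\alpha_tv-1)^2+(\alpha_tv'-1)^2\le2$, and $\alpha_tv\le1+\sqrt2$. $\square$

**Example 1.**

1. Suppose that $L_t$ is $\mu$-strongly convex and that $\|u^T\nabla\ell_t(y)\|_{p,t}\le\sigma$ for all $y\in\mathcal K$ and all unit vectors $u$. Then (H2$_p$) holds with $\alpha_t=\mu/\sigma^2$, although the norm of the gradient may be of order $\sigma\sqrt d$.
2. Let $\ell_t(x)=\frac12(x^T\phi_t-y_t)^2-\frac12y_t^2$ on the unit $\ell^1$-ball, with $\phi_t$ predictable. Then $L_t(x)-L_t(y)-\nabla L_t(y)^T(x-y)=\frac12(\phi_t^T(x-y))^2$. Thus (H2$_p$) holds with $\alpha_t^{-1}=(1+\|\phi_t\|_\infty+\|y_t\|_{p,t})^2$, provided this is finite.

## 3 OHC achieves the minimax rate in SOCO problems

### 3.1 Surrogate losses with linear growth

ONS is exponential weighting with a quadratic surrogate loss (van der Hoeven et al., 2018). That surrogate need not be integrable when $p<2$. We use the function of Huber (1964) instead:
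$$h(y)=\begin{cases}y^2,&|y|\le1,\\2|y|-1,&|y|>1,\end{cases}\qquad\qquad\psi(y)=\frac y6-h(y).$$
The function $\psi$ is concave, and $h(y)\le\min(y^2,2|y|)\le2|y|^p$ for $1\le p\le2$.

Second-order analyses usually rest on a pointwise inequality such as $e^{\psi(y)}\le1+y/6$. This fails for very negative $y$, which is why they need a bound on the range. For log-concave weights the inequality holds on average, at every scale.

**Proposition 2.** *Let $y$ have a log-concave density with standard deviation $s$, and let $|\mathbb Ey|\le\varepsilon s$ with $0\le\varepsilon\le1$. Then $\mathbb Ee^{\psi(y)}\le1+\varepsilon/2$.*

The proof is in Appendix A.1. The statement plays the role of Grünbaum's (1960) inequality in the centre of gravity method.

To handle all learning rates $\eta$ together, we place the weights on the convex body
$$\mathcal C=\{(\eta,\eta x):0\le\eta\le\bar\eta,\ x\in\mathcal K\}\subset\mathbb R^{d+1}.$$
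The scaled regret $\eta g_t^T(x_t-x)$ is linear on $\mathcal C$, so the weights remain log-concave. The resulting average, tilted by the learning rate, is that of Squint (Koolen and van Erven, 2015) and MetaGrad. Lifting a decision set to a cone appears in Abernethy et al. (2011).

---

**Algorithm 1:** Online Huber Centroid

**Parameter:** $\bar\eta>0$. **Initialization:** $F_0=0$ on $\mathcal C$.

**Predict:** $x_t$, where $(\eta_t,\eta_tx_t)$ is the mean of the density $\pi_t\propto e^{F_{t-1}}$ on $\mathcal C$.

**Observe:** $g_t=\nabla\ell_t(x_t)$.

**Recursion:** With $a_t=(g_t^Tx_t,-g_t)$, set $F_t(w)=F_{t-1}(w)+\psi(a_t^Tw)$.

---

Define
$$\Gamma(s)=(d+1)\Big(2+\log\Big(2+\frac{3\bar\eta s}{d+1}\Big)\Big),\qquad S_T=\sum_{t=1}^T\int_{\mathcal K}|g_t^T(x_t-z)|\frac{dz}{\operatorname{vol}\mathcal K}.$$
The function $\Gamma$ is concave and increasing, and $S_T\le D\sum_{t\le T}\|g_t\|$.

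**Theorem 3.** *Run Algorithm 1 on arbitrary vectors $g_t$. Let $T\ge1$, $x\in\mathcal K$ and $Y_t=g_t^T(x_t-x)$. For every $\eta\in(0,\bar\eta]$,*
$$\sum_{t=1}^TY_t\le\frac6\eta\Big(\Gamma(S_T)+\sum_{t=1}^Th(\eta Y_t)\Big).\tag{2}$$
*Consequently, for every $p\in[1,2]$,*
$$\sum_{t=1}^TY_t\le18\,\Gamma(S_T)^{1-1/p}\Big(\sum_{t=1}^T|Y_t|^p\Big)^{1/p}+\frac{6\Gamma(S_T)}{\bar\eta}.\tag{3}$$

See Appendix A.2 for the proof. The mean of $\pi_t$ need not be exact. Any point of $\mathcal C\setminus\{0\}$ within Mahalanobis distance $t^{-2}$ of it can be used, at the price of adding $2$ to $\Gamma$. Such points can be obtained by log-concave sampling (Lovász and Vempala, 2007). A step is nevertheless much more expensive than a step of ONS.

### 3.2 OHC in the SOCO problem

Our main result follows from (3).

**Theorem 4.** *Assume (H1) and (H2$_p$). Let*
$$\Lambda=\Big(\sum_{t=1}^T\mathbb E[\alpha_t^{-r}]\Big)^{1/r}<\infty,\qquad\bar\Gamma=\Gamma\Big(\frac52\sum_{t=1}^T\mathbb E[\alpha_t^{-1}]\Big),$$
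*where $\Lambda=\max_{t\le T}\operatorname{ess\,sup}\alpha_t^{-1}$ if $p=2$. For every $x\in\mathcal K$, Algorithm 1 satisfies*
$$\mathbb E[R_T(x)]\le162\,\Lambda\,\bar\Gamma^{\,2-2/p}+\frac{6\bar\Gamma}{\bar\eta}.$$

**Proof.** Let $v_t=\|Y_t\|_{p,t}$. Take expectations in (3), and apply Hölder's and Jensen's inequalities:
$$\mathbb E\sum_{t=1}^TY_t\le18\,\Gamma(\mathbb ES_T)^{1-1/p}\Big(\mathbb E\sum_{t=1}^Tv_t^p\Big)^{1/p}+\frac{6\Gamma(\mathbb ES_T)}{\bar\eta}.\tag{4}$$
By Proposition 1, $\Gamma(\mathbb ES_T)\le\bar\Gamma$, the regret is integrable, and $P=\mathbb E\sum_t\alpha_tv_t^2$ is finite. Writing $v_t^p=(\alpha_tv_t^2)^{p/2}\alpha_t^{-p/2}$, Hölder's inequality gives
$$\Big(\mathbb E\sum_{t=1}^Tv_t^p\Big)^{1/p}\le\sqrt{\Lambda P}.\tag{5}$$
By (H2$_p$), $\mathbb E[R_T(x)]\le\mathbb E\sum_tY_t-P/2$. We conclude with $18a\sqrt P-P/2\le162a^2$, applied to $a=\bar\Gamma^{1-1/p}\sqrt\Lambda$. $\square$

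Suppose that $\alpha_t=\alpha$, $T\ge d$ and $\alpha\le\bar\eta\le\alpha(eT/d)^k$ for some $k\ge0$. Then $\Lambda=T^{2/p-1}/\alpha$. Since $d\log(eT/d)\le T$, we obtain
$$\mathbb E[R_T(x)]\le\frac{C(1+k)}\alpha\,T^{2/p-1}\Big(d\log\frac{eT}d\Big)^{2-2/p}.\tag{6}$$
The algorithm uses neither $p$ nor $T$, and overestimating $\alpha$ by a polynomial factor changes only the constant.

### 3.3 Lower bounds

The rate (6) cannot be improved, even by observing the whole loss function.

**Theorem 5.** *Let $p\in(1,2]$, $\alpha>0$, $T\ge d$ and $\mathcal K=[-1,1]^d$. Consider any algorithm, possibly randomized, that observes $\ell_t$ after round $t$. There are independent losses satisfying (H2$_p$) with $\alpha_t=\alpha$, and a point $x\in\mathcal K$, such that*
$$\mathbb E[R_T(x)]\ge\frac c\alpha\,T^{2/p-1}\Big(d\log\frac{eT}d\Big)^{2-2/p}.$$

A change of algorithm is also necessary. On $[-1,1]$, ONS with parameter $\gamma$ sets $A_0=(2\gamma)^{-2}$ and $A_t=A_{t-1}+g_t^2$. It takes for $x_{t+1}$ the projection of $x_t-g_t/(\gamma A_t)$.

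**Proposition 6.** *Let $1<p<2$, $\gamma>0$, and let $T$ be even. There are losses on $[-1,1]$ satisfying (H2$_p$) with $\alpha_t=1$, and a point $x$, for which ONS has*
$$\mathbb E[R_T(x)]\ge c_p\min\big\{T,\ \max(\gamma^{-1},\gamma^rT^2)\big\}\ge c_pT^{2-p},$$
*where $c_p>0$ depends only on $p$.*

Thus the tuning $\gamma=\alpha/3$ used for (1) gives linear regret. Even the best tuning gives at least the $p$-th power of $T^{2/p-1}$. The proofs are in Appendices A.3 and A.4.

## 4 OHC achieves fast rates with high probability

### 4.1 Sub-gaussian gradients

With $Y_t=\nabla\ell_t(x_t)^T(x_t-x)$, Condition (H3) of Wintenberger (2022) includes
$$\mathbb E_{t-1}[Y_t^{2k}]\le k!\,B^{2(k-1)}\,\mathbb E_{t-1}[Y_t^2],\qquad k\ge1,\tag{7}$$
where $B=G_{\psi_2}D$ in the notation of that paper.

**Theorem 7.** *Assume (H1), (H2$_2$) with $\alpha_t=\alpha$, and (7). With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\ge1$,*
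$$R_T(x)\le\max\Big\{\frac{144}\alpha,\frac6{\bar\eta}\Big\}\Gamma(S_T)+\max\Big\{13B,\frac{1600}\alpha\Big\}\log\delta^{-1}.$$

The proof is in Appendix A.5. Under the rest of (H3), Wintenberger (2022, Appendix A.5) shows that $\sum_{t\le T}\|g_t\|^2\le2(TG_2^2+G_{\psi_2}^2\log\delta^{-1})$ for all $T$, with probability $1-\delta$. Then $\Gamma(S_T)=O(d\log T)$.

We therefore recover (1), with larger numerical constants but without tuning to $\alpha$. Since $2B\le\alpha B^2+1/\alpha$, the deviation term is never of larger order. It is smaller by a factor of order $\alpha B$ when $\alpha B$ is large.

### 4.2 Heavy-tailed gradients

Condition (H2$_p$) and the regret are affine invariant. By John's theorem we may assume that $\mathcal K$ lies between the centred Euclidean balls of radii $1/d$ and $1$. We shrink the gradients of high leverage, as He et al. (2022) do with the features of corrupted linear bandits.

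---

**Algorithm 2:** Clipped OHC

**Parameters:** $\bar\eta>0$ and $q\ge1$. **Initialization:** $A_0=\bar\eta^{-2}I_{d+1}$.

**Predict:** the point $x_t$ of Algorithm 1.

**Recursion:** With $\hat a_t=(\nabla\ell_t(x_t)^Tx_t,-\nabla\ell_t(x_t))$, set
$$\kappa_t=\min\big\{1,(4q\,\hat a_t^TA_{t-1}^{-1}\hat a_t)^{-1/2}\big\},\qquad A_t=A_{t-1}+\kappa_t^2\hat a_t\hat a_t^T,$$
and pass $g_t=\kappa_t\nabla\ell_t(x_t)$ to Algorithm 1.

---

**Theorem 8.** *Assume (H1) and (H2$_p$), and run Algorithm 2 with $q=\log(5/\delta)$, $0<\delta<1$. Fix $x\in\mathcal K$, $T\ge1$ and $\Lambda>0$, and let*
$$N=d\,\log\big(3dT(1+\bar\eta\Lambda)\big)\log(5/\delta).$$
*With probability at least $1-\delta$, if $\|(\alpha_t^{-1})_{t\le T}\|_{\ell^r}\le\Lambda$ then*
$$\max_{n\le T}R_n(x)\le C\Big(\Lambda N^{2-2/p}+\frac N{\bar\eta}\Big).$$

See Appendix A.6. For $\alpha_t=\alpha$ the main term is $C\alpha^{-1}T^{2/p-1}N^{2-2/p}$. The algorithm does not use $p$, $T$ or $\Lambda$.

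## 5 OHC for online prediction and probabilistic forecast of time series

We take $\bar\eta=1$ and $T\ge\max(d,2)$. The constants in $O(\cdot)$ depend on the bounds assumed in each model.

### 5.1 Online AR prediction

Consider the least squares loss of Example 1. First let the regressors be past observations clipped at a fixed level, and let $\|y_t\|_{p,t}$ be uniformly bounded. The conditional variance may be infinite. Theorem 4 gives
$$\mathbb E[R_T(x)]=O\big(T^{2/p-1}(d\log T)^{2-2/p}\big).$$

Now let $\phi_t=(y_{t-1},\dots,y_{t-d})$ without clipping. Assume only that $\sup_t\mathbb E|y_t|^{2r}\le\mu$ for some $r>1$, and take $p=2r/(r+1)$. Then $\mathbb E[\alpha_t^{-r}]\le9^r(1+(d+1)\mu)$, so
$$\mathbb E[R_T(x)]=O\big(d\,T^{1/r}(\log T)^{1-1/r}\big).$$
No stationarity or mixing is required. The conditional mean and the volatility may both be unbounded, as they are in AR-GARCH models.

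### 5.2 Online volatility prediction

Let $\sigma_t^2(x)=x^T(1,y_{t-1}^2,\dots,y_{t-d+1}^2)$ on $\mathcal K=[a,\varrho a]^d$, with $a>0$ and $\varrho>1$. Suppose that $y_t=\sigma_t(x^*)\epsilon_t$ for some $x^*\in\mathcal K$, where $\mathbb E_{t-1}[\epsilon_t^2]=1$ and $\|\epsilon_t^2\|_{p,t}\le\mu$. The fourth moment of $\epsilon_t$ may be infinite, and the process may be explosive. Up to a constant, the forecaster $\mathcal N(0,\sigma_t^2(x))$ has the logarithmic loss
$$\ell_t(x)=\tfrac12\big(\log\sigma_t^2(x)+y_t^2/\sigma_t^2(x)\big).$$

The risk need not be convex, so we use (4) directly with $x=x^*$. Let $Q_t=\sigma_t^2(x^*)/\sigma_t^2(x_t)\in[1/\varrho,\varrho]$. Then $Y_t=\frac12(1-Q_t\epsilon_t^2)(1-Q_t)$, and
$$\mathbb E_{t-1}Y_t=\tfrac12(1-Q_t)^2,\qquad v_t^2\le2\varrho^2\mu^2\,\mathbb E_{t-1}Y_t,\qquad\mathbb ES_T\le\varrho^2T.$$
Set $E=\mathbb E\sum_tY_t$ and $\Gamma=\Gamma(\varrho^2T)$. Hölder's inequality gives $(\mathbb E\sum_tv_t^p)^{2/p}\le2\varrho^2\mu^2T^{2/p-1}E$. Solving (4) for $E$ yields
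$$E\le648\varrho^2\mu^2T^{2/p-1}\Gamma^{2-2/p}+12\Gamma.$$
Finally $L_t(x_t)-L_t(x^*)=\frac12(Q_t-1-\log Q_t)\le\varrho\,\mathbb E_{t-1}Y_t$. Therefore
$$\mathbb E\sum_{t=1}^TKL\big(\mathcal N(0,\sigma_t^2(x^*)),\mathcal N(0,\sigma_t^2(x_t))\big)=O\big(T^{2/p-1}(d\log T)^{2-2/p}\big).$$
The power of $T$ corresponds to the asymptotic rate found by Hall and Yao (2003) for the quasi-maximum likelihood estimator in stationary models.

## 6 Conclusion and future works

Fast rates in SOCO require neither a finite variance nor a deterministic curvature constant. A Huber surrogate with log-concave weights attains the minimax expected regret for all moment orders at once.

Some questions remain. In Theorem 8 the factor $\log\delta^{-1}$ multiplies $d\log T$, and we do not claim that this is optimal. As in the proof of (1), our stochastic bounds concern a competitor fixed in advance. We also do not know whether the dependence on $d$ in (6) can be attained at the computational cost of ONS.

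## A Appendix

We use two classical facts (Lovász and Vempala, 2007, Section 5). A non-zero linear functional of a vector with a log-concave density has a log-concave density. A log-concave density on $\mathbb R$ with standard deviation $s$ is bounded by $1/s$.

### A.1 Proof of Proposition 2

Let $z$ be the projection of $y$ onto $[-1,1]$. The function $\psi$ increases on $(-\infty,-1]$ and decreases on $[1,\infty)$, so $\psi(y)\le\psi(z)$. By convexity, $e^{-z^2}\le1-(1-e^{-1})z^2$. Therefore
$$e^{\psi(y)}\le1+\frac z6+\frac{z^2}{36}-(1-e^{-1})e^{-1/6}z^2\le1+\frac z6-\frac{z^2}2 .$$

Let $m=\min(s/2,1)$. The density bound gives $\mathbb P(|y|\le u)\le2u/s\le u/m$. Hence
$$\mathbb Ez^2\ge\int_0^m2u(1-u/m)\,du=m^2/3.$$
Since $|z-y|=(|y|-1)_+\le y^2/4$, we also have
$$\mathbb Ez\le\min\{1,\ \varepsilon s+(1+\varepsilon^2)s^2/4\}\le m^2+3\varepsilon.$$
The three displays give the result. $\square$

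### A.2 Proof of Theorem 3

Each $F_t$ is concave, so $\pi_t$ is log-concave. We have $a_t^T(\eta,\eta z)=\eta g_t^T(x_t-z)$, which vanishes at the mean of $\pi_t$. Proposition 2 with $\varepsilon=0$ gives $\int e^{\psi(a_t^Tw)}\pi_t(dw)\le1$, the case $a_t=0$ being trivial. By induction,
$$\int e^{F_T}d\pi_1\le1,$$
where $\pi_1$ is uniform on $\mathcal C$.

If $(\eta,\eta z)$ has law $\pi_1$, then $z$ is uniform on $\mathcal K$. Since $\psi(y)\ge-3|y|$, it follows that $\int F_T\,d\pi_1\ge-3\bar\eta S_T$.

We now use the shrinking argument of Blum and Kalai (1999). Let $w^*=(\eta,\eta x)$ and $0<\theta<1$, and restrict the integral to $(1-\theta)w^*+\theta\mathcal C$. Concavity and Jensen's inequality give
$$0\ge(d+1)\log\theta+(1-\theta)F_T(w^*)-3\theta\bar\eta S_T.$$
Choose $\theta=1/(1+u)$ with $u=1+3\bar\eta S_T/(d+1)$. Then
$$F_T(w^*)\le(d+1)\frac{1+u}u\log(1+u)+(d+1)\le\Gamma(S_T).$$
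This is (2). For (3), use $h(y)\le2|y|^p$ and take
$$\eta=\min\Big\{\bar\eta,\ \Big(\Gamma(S_T)\Big/\sum_t|Y_t|^p\Big)^{1/p}\Big\}.$$

With approximate means, Proposition 2 applies with $\varepsilon=t^{-2}$, so that $\log\int e^{F_T}d\pi_1\le1$. As $\theta\le1/2$, this adds at most $2$ to $\Gamma(S_T)$. $\square$

### A.3 Proof of Theorem 5

Set
$$\beta=1-\frac1p,\qquad n=\lfloor T/d\rfloor,\qquad m=1+\Big\lfloor\frac\beta2\log_4n\Big\rfloor,\qquad N=\lfloor n/m\rfloor,\qquad\rho_j=4^{-j}.$$
We have $N\ge n/(2m)$. If $m\ge2$, then $n\ge256$ and $m\le\sqrt n/2$, so $N\ge\sqrt n$. In all cases $\rho_jN^\beta\ge1/4$ for $j\le m$.

**The losses.** Each coordinate $i$ in turn receives $m$ phases of $N$ rounds, and leftover rounds have zero loss. For coordinate $i$, draw independent uniform signs $s_1,\dots,s_m$ and put $u_j=\sum_{k\le j}s_k\rho_k$, with $u_0=0$. The competitor has $i$-th coordinate $u_m$. In phase $j$, let
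$$\ell_t(z)=\frac{\lambda_j}2(z_i-y_t)^2,\qquad y_t=u_{j-1}+s_j\rho_jN\xi_t,\qquad\lambda_j=\frac1{\alpha(9\rho_jN^\beta)^2},$$
where the $\xi_t$ are independent Bernoulli variables of mean $1/N$.

For fixed signs, $\mathbb Ey_t=u_j$ and $\|z_i-y_t\|_{p,t}\le2+\rho_jN^\beta\le9\rho_jN^\beta$. Hence $\alpha\lambda_j^2\|z_i-y_t\|_{p,t}^2\le\lambda_j$, which is (H2$_p$).

**The regret.** In a round of phase $j$, the regret equals
$$\frac{\lambda_j}2\big((x_{t,i}-u_j)^2-(u_m-u_j)^2\big).$$
We average over the signs. First, $\mathbb E(u_m-u_j)^2\le\rho_j^2/15$. Second, as long as all earlier $\xi_t$ of the phase vanish, $s_j$ is independent of the observations. After $k$ rounds of the phase this gives $\mathbb E(x_{t,i}-u_j)^2\ge\rho_j^2(1-1/N)^k$. Summing over $k<N$, the phase contributes at least
$$\frac{\lambda_j\rho_j^2N}2\Big(1-\frac1e-\frac1{15}\Big)\ge\frac{N^{1-2\beta}}{324\,\alpha}.$$

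There are $dm$ phases and $N\ge T/(4dm)$. The total is thus at least $T^{1-2\beta}(dm)^{2\beta}/(1296\alpha)$. Moreover $m\ge c\beta\log(eT/d)$ and $\beta^{2\beta}\ge e^{-2/e}$. Some fixed choice of signs attains the average. $\square$

### A.4 Proof of Proposition 6

For $x=\pm1$ let $f_x(z)=(z-x)^2/8$. This loss has $|f_x'|\le1/2$ and satisfies (H2$_p$) with $\alpha_t=1$. It is at least $1/32$ when $xz\le1/2$.

**First environment.** Choose $x$ with $xx_1\le0$, and let $\ell_t=f_x$ in every round. Each step of ONS has length at most $2\gamma$, so $R_T(x)\ge\min\{T,1/(4\gamma)\}/32$.

**Second environment.** Let
$$\gamma_0=\min(\gamma,1),\qquad M=\sqrt{T/\gamma_0},\qquad\theta=2^{-10r}\min(\gamma_0^r,1/T),\qquad a=4M^2\theta^{2/p}.$$
Since $2/p=1+1/r$, we have $a\le\theta T/256\le1/4$.

In the first $T/2$ rounds take $\ell_t(z)=az^2/2+M\xi_tz$. The $\xi_t\in\{-1,0,1\}$ are independent and symmetric, with $\mathbb P(\xi_t\ne0)=\theta$. Then $\|\ell_t'(z)\|_{p,t}\le a+\sqrt a/2\le\sqrt a$, so (H2$_p$) holds. These rounds contribute at least $-aT/4\ge-\theta T^2/1024$ to the regret.

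In the last $T/2$ rounds take $\ell_t=f_x$, where $x$ is an independent uniform sign. These rounds have non-negative regret. With probability at least $\theta T/4$, some $\xi_t$ is non-zero. Then $A_{T/2}\ge(M-a)^2\ge M^2/2$, and every later step has length at most $1/T$. If also $xx_{T/2+1}\le0$, which has conditional probability at least $1/2$, the second half contributes at least $T/64$.

For one of the two signs, the expected regret is therefore at least $\theta T^2/512-\theta T^2/1024$. The two environments together give the first inequality. The second follows by comparing $\gamma$ with $T^{p-2}$. $\square$

### A.5 Proof of Theorem 7

Let $\eta=\min(\bar\eta,\alpha/24)$, $\lambda=\min\{1/(13B),\alpha/1600\}$ and $X_t=Y_t-6h(\eta Y_t)/\eta$. Write $v_t^2=\mathbb E_{t-1}Y_t^2$. Then
$$|X_t|\le13|Y_t|,\qquad\mathbb E_{t-1}X_t\ge\mathbb E_{t-1}Y_t-\alpha v_t^2/4.$$
Using $e^{|u|}\le2\cosh u$ and (7),
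$$\mathbb E_{t-1}\big[Y_t^2e^{|Y_t|/B}\big]\le2v_t^2\sum_{k\ge0}\frac{(k+1)!}{(2k)!}\le4.6\,v_t^2.$$
The inequality $e^{-u}\le1-u+u^2e^{|u|}/2$ and (H2$_2$) now give
$$\log\mathbb E_{t-1}e^{-\lambda X_t}\le-\lambda\mathbb E_{t-1}X_t+389\lambda^2v_t^2\le-\lambda\big(L_t(x_t)-L_t(x)\big).$$
Thus $\exp(\lambda(R_T(x)-\sum_{t\le T}X_t))$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,
$$R_T(x)\le\sum_{t\le T}X_t+\lambda^{-1}\log\delta^{-1}\qquad\text{for all }T.$$
Finally (2) states that $\sum_{t\le T}X_t\le6\Gamma(S_T)/\eta$. $\square$

### A.6 Proof of Theorem 8

We use the following form of Freedman's (1975) inequality.

**Lemma 9.** *Let $(X_t)$ be adapted with $|X_t|\le1$, and let $q,k\ge1$. With probability at least $1-e^{-kq}$, for all $n$,*
$$\sum_{t\le n}\mathbb E_{t-1}X_t^2\le qe^{-k-1}\quad\Longrightarrow\quad\sum_{t\le n}(X_t-\mathbb E_{t-1}X_t)\le q.$$

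**Proof.** Let $\lambda=k+1$. For $|u|\le1$ we have $e^{\lambda u}\le1+\lambda u+e^\lambda u^2$. Hence
$$\exp\Big(\lambda\sum_{t\le n}(X_t-\mathbb E_{t-1}X_t)-e^\lambda\sum_{t\le n}\mathbb E_{t-1}X_t^2\Big)$$
is a supermartingale. It exceeds $e^{kq}$ whenever the implication fails, and Ville's inequality concludes. $\square$

Multiplying the losses by $\bar\eta$ reduces the theorem to $\bar\eta=1$. We argue on the event $\|(\alpha_t^{-1})_{t\le T}\|_{\ell^r}\le\Lambda$. Write
$$Y_t=\nabla\ell_t(x_t)^T(x_t-x),\qquad v_t=\|Y_t\|_{p,t},\qquad a_t=\kappa_t\hat a_t,\qquad Z_t=\kappa_tY_t=a_t^T(1,x).$$
By construction,
$$a_t^TA_{t-1}^{-1}a_t\le\frac1{4q},\qquad\text{with equality if }\kappa_t<1.\tag{8}$$

**Step 1: few rounds are clipped.** The points $\pm e_i/d$ belong to $\mathcal K$. Proposition 1 therefore gives $\mathbb E_{t-1}|\partial_i\ell_t(x_t)|\le5d/(2\alpha_t)$, and so $\mathbb E_{t-1}\|\hat a_t\|\le4d^2\Lambda$.

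Let $G=4e^2d^2T\Lambda$. The conditional probabilities of $\{\|\hat a_t\|>G\}$, $t\le T$, sum to at most $e^{-2}$. By Lemma 9 with $k=1$, at most $2q$ of these events occur, except with probability $e^{-q}$.

By (8), $\|a_t\|^2\le\operatorname{Tr}(A_{t-1})/(4q)$. Each of those rounds multiplies the trace by at most $1+1/(4q)$, and each other round adds at most $G^2$. Thus
$$\operatorname{Tr}A_T\le\sqrt e\,(d+1+TG^2).$$
Let $K$ be the number of rounds $t\le T$ with $\kappa_t<1$. Each of them multiplies the determinant by $1+1/(4q)$, so $K\le5q(d+1)\log\operatorname{Tr}A_T$. Also $S_T\le\sqrt{2T\operatorname{Tr}A_T}$. Consequently
$$6\Gamma(S_T)+K\le C_1N.\tag{9}$$

**Step 2: concentration at each scale.** For $j\ge0$ define the deterministic quantities
$$P_j=e^{4j}\Lambda N^{2-2/p},\qquad M_j=\sqrt{\Lambda P_j},$$
$$\eta_j^{-1}=\max(1,M_jN^{-1/p}),\qquad b_j=\max(1,e^{j+2}M_jq^{-1/p}).$$
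Since $N\ge q$, we have $b_j\ge\eta_j^{-1}$. Let $H_j(y)=h(\eta_jy)/\eta_j$, and let $[y]_j$ be the projection of $y$ onto $[-\eta_j^{-1},\eta_j^{-1}]$. Note that $|y-[y]_j|\le H_j(y)\le2|y|$. Set
$$U_t^j=\min(Y_t^2/b_j^2,1),\qquad W_t^j=[Y_t]_j-7H_j\big(\min(|Y_t|,b_j)\big).$$
Both $U_t^j$ and $-W_t^j/(15b_j)$ have square at most $U_t^j\le1$. We apply Lemma 9 to both sequences with $k=j+1$, for every $j$. Including Step 1, the total failure probability is at most
$$e^{-q}+2\sum_{j\ge0}e^{-(j+1)q}\le5e^{-q}=\delta.$$

Outside this event, fix $n\le T$. All sums below run over $t\le n$. Let $P=\sum\alpha_tv_t^2$, and let $j$ be the least index with $P\le P_j$. We drop the index $j$ except in $P_j$. The pathwise version of (5) gives $\sum v_t^p\le M^p$, so
$$\sum\mathbb E_{t-1}U_t\le(M/b)^p\le qe^{-j-2}.$$
The premise of Lemma 9 holds for both sequences, and therefore
$$\sum U_t\le2q,\qquad\sum\mathbb E_{t-1}W_t\le\sum W_t+15qb.\tag{10}$$

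**Step 3: the clipped regrets are bounded.** We show by induction that $|Z_t|\le b$ for $t\le n$. If this holds for all $s<t$, then $Z_s^2\le b^2U_s$. By the Cauchy–Schwarz inequality, (8) and (10),
$$Z_t^2\le\frac{(1,x)^TA_{t-1}(1,x)}{4q}\le\frac{2+\sum_{s<t}Z_s^2}{4q}\le\frac{2+2qb^2}{4q}\le b^2.$$

**Step 4: conclusion.** The variables $Y_t$ and $Z_t$ have the same sign, and they coincide when $\kappa_t=1$. Hence
$$[Y_t]\le Z_t+H(Z_t)+\eta^{-1}\mathbf 1\{\kappa_t<1\}.$$
Inequality (2) applies to the $Z_t$. Together with (9) it gives
$$\sum[Y_t]\le C_1N/\eta+7\sum H(Z_t).$$
By Step 3, $|Z_t|\le\min(|Y_t|,b)$, so $\sum W_t\le C_1N/\eta$.

On the other hand, $Y_t\le W_t+8H(Y_t)\le W_t+16\eta^{p-1}|Y_t|^p$. Using (10) and the definitions of $\eta$ and $b$,
$$\sum\mathbb E_{t-1}Y_t\le\frac{C_1N}\eta+15qb+16\eta^{p-1}M^p\le C_2\big(N+e^jN^{1-1/p}M\big)=C_2\big(N+e^{3j}P_0\big).$$
By (H2$_p$), $R_n(x)\le\sum\mathbb E_{t-1}Y_t-P/2$. If $j\ge1$, minimality gives $P>e^{4j-4}P_0$. In all cases,
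$$R_n(x)\le C_2N+P_0\max\Big\{C_2,\ \sup_{j\ge1}\big(C_2e^{3j}-\tfrac12e^{4j-4}\big)\Big\}.$$
The maximum is a universal constant and $P_0=\Lambda N^{2-2/p}$, which proves the theorem. $\square$
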